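# Goal Reaching in Communicating MDPs: Achieving Near-Optimal Hitting Times With Few Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how the time needed to reach a target in a communicating Markov Decision Process (MDP) depends on the number of stationary policies the agent may keep. Consider any MDP with $S$ states, $A$ actions and diameter $D$, and any $k\le SA$. We construct $k$ stationary policies such that each state-action pair is reached by one of them, from every initial state, in $\tilde O(DSA/k)$ expected steps. A lower bound of $\Omega(DSA/k)$ holds even for history-dependent policies. The upper bound assumes nothing about mixing, reversibility or the size of the transition probabilities. Its main ingredient is a packing inequality: among any $n$ states, there are two between which a stationary policy commutes in $O(DSA\log^2 n/n)$ steps.

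## 1. Introduction

Many reinforcement learning algorithms fix a stationary policy and follow it for a whole episode. In an ergodic MDP, any such policy eventually visits every state. In a communicating MDP, each state can be reached quickly by *some* policy, but different states may need very different policies. Uniformly random actions can take exponentially long (Liu & Brunskill, 2018).

Provodin, Kaptein & Pechenizkiy (2024) meet this difficulty in constrained MDPs. When a posterior sample is infeasible, their algorithm PSConRL turns to a library of $S$ exploration policies, one shortest path policy per state. With a uniformly random action at the target, this library reaches any requested state-action pair in $O(DA)$ steps of the sampled model. We ask:

> *How fast can a requested pair be reached if the library may contain only $k$ stationary policies?*

An agent that remembers its current target can visit any $u$ pairs in $O(Du)$ steps, so one may hope for $DSA/k$. A stationary policy has no such memory. Where the routes to two targets run in opposite directions, mixing them turns directed motion into diffusion. Even two targets can then cost $\Omega(DS)$ steps (Section 3.2). The question is whether the targets of every MDP can be divided into large groups that avoid this effect.

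**Table 1.** Libraries of stationary policies for given transitions. $\tilde O$ hides logarithmic factors.

| Construction | Policies | Time to reach a target | Models |
|---|---|---|---|
| Uniform actions (Liu & Brunskill, 2018) | $1$ | can be exponential in $S$ | communicating |
| Resistive walk (Coppersmith et al., 1993) | $1$ | $O(DS)$, state targets | graphs with symmetric costs |
| Shortest paths (Provodin et al., 2024) | $S$ | $O(DA)$ | communicating |
| LinkCover (this paper) | any $k$ | $\tilde O(DSA/k)$ | communicating |
| Lower bound (this paper) | any $k$ | $\Omega(DSA/k)$ | communicating |

**Our main contribution** is to show that such groups always exist, and to give an algorithm, LinkCover, that finds them. Up to logarithmic factors, each bit of information about the target halves the worst-case time to reach it. To our knowledge, no bound that improves with $k$ was known in the range $1<k<S$.

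The closest earlier work is that of Coppersmith et al. (1993). They design a single random walk on a graph with symmetric costs by maximizing a Laplacian determinant. We use their idea inside small sets of states, and for deterministic transitions this is nearly enough. In a stochastic MDP, however, a target may be entered only through many unlikely transitions, so there is no shortest path tree to cut into groups. We handle these transitions with an entropy argument.

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the bounds and the key lemmas. Sections 5 and 6 discuss related work and open questions. Complete proofs are in Appendix A.

## 2. Problem formulation

### 2.1. Communicating MDPs

An MDP has a state set $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A$, and transitions $p(s'|s,a)$. A stationary policy $\pi$ assigns a distribution over actions to each state. We write $T^\pi_{s\to s'}$ for its expected time to reach $s'$ from $s$, with $T^\pi_{s\to s}=0$. The diameter (Jaksch et al., 2010) is
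$$D=\max_{s\ne s'}\min_\pi T^\pi_{s\to s'} .$$
If $D<\infty$, each state has a stationary *shortest path policy*, which attains the minimum from all initial states simultaneously.

**Circulations.** A *circulation* is a function $\nu:\mathcal S\times\mathcal A\to[0,\infty)$ such that
$$\nu(s):=\sum_a\nu(s,a)=\sum_{s',a}\nu(s',a)\,p(s|s',a)\qquad\text{for all }s .$$
Its *mass* is $|\nu|=\sum_s\nu(s)$. Circulations of mass one are the occupancy measures in the linear program for constrained MDPs (Altman, 1999). On states with $\nu(s)>0$, a circulation defines the policy $\pi_\nu(a|s)=\nu(s,a)/\nu(s)$.

Suppose a strategy starts and stops at the same state and has finite expected duration. Its expected state-action counts form a circulation, whose mass is that duration. We use two cases, both of mass at most $2D$:

- a *round trip* goes from one state to another and back, using shortest path policies;
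- the *loop* of $(s,a)$ plays $a$ at $s$ and returns to $s$ by the shortest path policy.

The *flow* of $\nu$ and the *energy* of a function $f:\mathcal S\to\mathbb R$ are
$$F_\nu(s,s')=\sum_a\nu(s,a)p(s'|s,a),\qquad \mathcal E_\nu(f)=\sum_{s,s'}F_\nu(s,s')\big(f(s)-f(s')\big)^2 .$$
Both are linear in $\nu$.

Let $R_\nu(x,y)\in[0,\infty]$ be the least constant such that $(f(x)-f(y))^2\le R_\nu(x,y)\,\mathcal E_\nu(f)$ for all $f$. This is the effective resistance in the undirected network with conductances $F_\nu(s,s')+F_\nu(s',s)$. It satisfies the triangle inequality (Levin & Peres, 2017), and it does not increase when a circulation is added to $\nu$.

### 2.2. The policy library problem

For a pair $g=(x,a)$, let $T^\pi_{s\to g}$ be the expected number of steps until $a$ has been played at $x$, starting from $s$. The *hitting time of a library* $\Pi$ is
$$H(\Pi)=\max_{g\in\mathcal S\times\mathcal A}\ \min_{\pi\in\Pi}\ \max_{s\in\mathcal S}\ T^\pi_{s\to g}.$$
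Thus each target is assigned one policy, which must work from every initial state. Given $1\le k\le SA$, we seek a library of at most $k$ stationary policies with small hitting time.

### 2.3. Assumptions

**Assumption 2.1.** The MDP is communicating, that is, $D<\infty$.

The transitions are an input to the construction. They may be the true transitions or, as in PSConRL, a sampled model (see Remark 4.4).

## 3. LinkCover: Algorithm for building a policy library

The algorithm groups states that can be joined by circulations of small mass. It then turns each group into one policy.

**Links.** A *link* between $x$ and $y$ is a circulation $\nu$ with $R_\nu(x,y)\le1$. Let $\kappa(x,y)$ be the least mass of a link. Writing $b_{xy}=\mathbf 1_x-\mathbf 1_y$, a cheapest link solves the semidefinite program
$$\min\ |\nu|\quad\text{over circulations with}\quad\sum_{s,s'}F_\nu(s,s')\,b_{ss'}b_{ss'}^\top\succeq b_{xy}b_{xy}^\top .\tag{1}$$
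A sufficiently large multiple of a round trip is feasible. Testing with $f=\mathbf 1_x$ shows that $\kappa(x,y)\ge1$ for $x\ne y$.

**From a circulation to a policy.** Let $\nu$ be a circulation, let $r$ be a state with $\nu(r)>0$, and let $\rho\ge0$. Put $\Gamma=(2\rho+1)|\nu|$ and $h(s)=\min_\pi T^\pi_{s\to r}$. Let $u(s)=T^{\pi_\nu}_{s\to r}$ on the recurrent class of $r$ under $\pi_\nu$, and let $u(s)=\infty$ elsewhere. Define
$$\pi_{\nu,r,\rho}(\cdot|s)=\begin{cases}\pi_\nu(\cdot|s)&\text{if }u(s)\le2\Gamma+h(s),\\ \text{the shortest path policy to }r&\text{otherwise.}\end{cases}\tag{2}$$
The second case repairs the states from which $\pi_\nu$ returns too slowly.

### 3.1. Algorithm description

Put $k'=\lceil k/2\rceil$ and $\ell=\max\{0,\lceil\log_2(S/k')\rceil\}$.

**Algorithm 1 (LinkCover).**

1. Solve (1) for all pairs of states.
2. Order the states as $x_1,\dots,x_S$. The first is arbitrary, and $x_{n+1}$ maximizes $\min_{i\le n}\kappa(x,x_i)$ over $x$.
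3. Build a forest whose roots are the first $\min\{k',S\}$ states.
   - For $1\le j\le\ell$, *level* $j$ consists of the states $x_n$ with $2^{j-1}k'<n\le2^jk'$. The parent of such a state is the $\kappa$-nearest of the first $2^{j-1}k'$ states. The state *carries* a cheapest link to its parent.
   - Each pair $(s,a)$ is a leaf with parent $s$. It carries its loop.
4. List the non-root nodes in preorder, one tree after another. Let $\Lambda$ be the total mass they carry, and let $\Lambda_v$ be the mass carried up to and including node $v$. Give $v$ the label $\lceil k'\Lambda_v/\Lambda\rceil$. A *block* consists of the nodes with the same tree and the same label.
5. For each block that contains a leaf, let $r$ be the root of its tree. Let $\nu$ be the sum of the circulations carried by its nodes and their ancestors, each counted once. Output $\pi_{\nu,r,\ell}$ and assign the leaves of the block to it.

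**Remark 3.1.** The algorithm solves $O(S^2)$ semidefinite programs with $SA$ variables, followed by at most $k$ shortest path problems and policy evaluations. Solving (1) within a factor of two changes only the constants below.

### 3.2. Importance of choosing the groups

An arbitrary division into groups of equal size fails, even for groups of size two.

**Example 3.2.** Place states $1,\dots,S$ on a line, with deterministic actions *left* and *right*. An outward move at either end leaves the state unchanged. Here $D=S-1$.

A stationary policy that reaches each end from the other induces an irreducible birth-death chain. Let $\mu$ be its stationary distribution, and let $c_i$ be the stationary flow from $i$ to $i+1$. The same flow runs in the other direction, so $\sum_i2c_i\le1$. The birth-death formulas give
$$T_{1\to S}=\sum_{i<S}\frac{\mu(\{1,\dots,i\})}{c_i},\qquad T_{1\to S}+T_{S\to1}=\sum_{i<S}\frac1{c_i}\ge2(S-1)^2 .$$
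One of the two ends therefore takes at least $D(S-1)$ steps.

The example also shows why the exploration policies of a constrained MDP must be allowed to violate its constraints, as they are in PSConRL. Let *left* at state $1$ have cost $0$, let every other pair have cost $1$, and impose an average cost threshold $\tau\in(0,1)$. Suppose a stationary policy is feasible from state $1$ and reaches state $S$ in finite expected time. It must return to state $1$, so it is irreducible, with $\mu(1)\ge1-\tau$ and $\sum_i2c_i\le\tau$. Hence
$$T_{1\to S}\ge 2\,\frac{1-\tau}{\tau}\,D(S-1).$$
No library of feasible stationary policies, however large, avoids this bound.

## 4. Hitting time bound

**Theorem 4.1.** *Under Assumption 2.1, for every $1\le k\le SA$, Algorithm 1 returns a library $\Pi$ of at most $k$ stationary policies with*
$$H(\Pi)\le C\,\frac{DSA}{k}\,\log^2(2S)\,\log^2\!\Big(2+\frac Sk\Big),$$
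*where $C$ is an absolute constant.*

Call an MDP *deterministic up to delays* if every pair $(s,a)$ has at most one possible successor other than $s$. This class supplies the lower bound, and within it we obtain the exact order.

**Theorem 4.2.** *Let $1\le k\le SA$.*

*(a) For all $S,A\ge2$ and $D\ge4\log_2S$, there is an MDP, deterministic up to delays and of diameter at most $D$, in which every library of $k$ policies has $H(\Pi)\ge DSA/(16k)$. This holds even for history-dependent policies.*

*(b) Every communicating MDP that is deterministic up to delays has a library of at most $k$ stationary policies with $H(\Pi)\le362\,DSA/k$.*

Theorem 4.1 also gives a nearly linear speedup for agents that neither remember nor communicate.

**Corollary 4.3.** *Let each policy of $\Pi$ run in its own copy of the MDP, from an arbitrary initial state. With probability at least $1-\delta$, every pair has been played at least $n$ times after $O\big(H(\Pi)(n+\log(SA/\delta))\big)$ steps.*

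**Remark 4.4.** The guarantee tolerates model error. Let $H=H(\Pi)$ under $p$, and suppose each row of $p'$ is within $1/(4H)$ of the corresponding row of $p$ in $\ell_1$ norm. Over $\lfloor2H\rfloor$ steps, the two trajectory laws differ by at most $1/4$ in total variation. Each such period reaches the target with probability at least $1/2$ under $p$, and hence at least $1/4$ under $p'$. The library therefore has hitting time at most $8H$ under $p'$.

### 4.1. Key lemmas

The first lemma turns resistance bounds into hitting times. It lets us add links freely, even when their flows run in opposite directions.

**Lemma 4.5 (Realization lemma).** *Suppose $\nu(x,a)\ge1$ and $R_\nu(r,x)\le\rho$. Then the policy $\pi=\pi_{\nu,r,\rho}$ satisfies*
$$T^\pi_{s\to(x,a)}\le6(2\rho+1)|\nu|+2D\qquad\text{for every }s.$$

The second lemma says that motion inside a small set accumulates little resistance. It is the optimality condition for D-optimal design (Kiefer & Wolfowitz, 1960), applied to a Laplacian as in Coppersmith et al. (1993).

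**Lemma 4.6 (Design lemma).** *For every nonempty $B\subseteq\mathcal S$ there is a circulation $\mu$ of mass one such that every circulation $\nu$ satisfies*
$$\sum_{s,s'\in B}F_\nu(s,s')\,R_\mu(s,s')\le(|B|-1)\,|\nu| .$$
*Terms with zero flow are omitted.*

The third lemma is the main new step.

**Lemma 4.7 (Packing lemma).** *Every set of $n\ge2$ states contains distinct states $x,y$ with*
$$\kappa(x,y)\le2048\,\lceil8\log n\rceil^2\,\frac{DSA}{n}.$$

### 4.2. Proof sketch of Theorem 4.1

We start with the Packing lemma. Suppose $n$ states are far apart in $\kappa$, and surround them with disjoint balls. An average ball has at most $S/n$ states. Follow a shortest path policy to the center of a ball, and consider its last entrance into that ball. By the Design lemma, the entrance lands close to the center on average. The entering transition must therefore be a long jump.

Now join each ball to the state-action pairs from which it is entered, and run the random walk on this weighted bipartite graph. Each step of the walk is controlled by a circulation of average mass $O(DSA/n)$. The entropy of the current ball is at most $\log n$, so its growth must slow within $O(\log n)$ steps. Walks started at the two ends of a typical edge can then be coupled. The coupling gives a cheap link across a supposedly long jump, which is a contradiction.

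The Packing lemma implies that each level of the forest carries mass $\tilde O(DSA)$. Each block therefore receives mass $\tilde O(DSA/k)$, and its states are within resistance $\ell$ of their root. The Realization lemma completes the proof.

## 5. Related work

The hitting and cover times of a stationary behavior policy enter the sample complexity of learning from one trajectory (Even-Dar & Mansour, 2003; Lee et al., 2026). Liu & Brunskill (2018) give conditions under which the uniform policy has polynomial covering length, and note that a small diameter is not sufficient. Tarbouriech et al. (2021) collect prescribed samples in an unknown communicating MDP by repeatedly changing the goal and the policy. Coverage objectives on occupancy measures (Hazan et al., 2019; Gu et al., 2026) control how often a target is visited, which does not by itself control the wait for a first visit. Jinnai et al. (2019) reduce cover time by adding options, which give the agent memory.

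For a single walk on a graph, Tetali (1999) extends the synthesis of Coppersmith et al. (1993) to a class of asymmetric costs. David & Feige (2018) obtain quadratic cover time on undirected graphs from a local rule. Alon et al. (2011) study $k$ copies of the same simple random walk and show that the speedup can be only logarithmic in $k$.

Our proof borrows three further ideas. Small entropy increments force nearby random walks to couple, a principle developed by Kaimanovich & Vershik (1983) and used quantitatively by Benjamini et al. (2015). The ordering in Algorithm 1 is the farthest-first traversal of Gonzalez (1985). Nested nets in a resistance metric appear in the analysis of cover times (Ding et al., 2012). In that work the network is fixed, whereas $\kappa$ optimizes over the networks that the MDP can realize.

## 6. Conclusion

We showed that the best hitting time of a library of $k$ stationary policies is $\tilde\Theta(DSA/k)$ in the worst case over communicating MDPs. The shortest path library of PSConRL is the point $k=S$ on this curve.

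Three questions remain open. We do not know whether the logarithmic factors are needed for general transitions. If only states are targets, we do not know whether the factor $A$ can be removed. Finally, Remark 4.4 gives a sufficient model accuracy, but the optimal number of samples for learning a library is unknown.

## A. Omitted details for Section 4

### A.1. Proof of Theorem 4.1

Put $M=2048\lceil8\log S\rceil^2DSA$.

**Bounding the number of policies.** Along the list in Step 4, the tree changes at most $k'-1$ times. The label is nondecreasing and lies in $\{1,\dots,k'\}$. So blocks are intervals of the list, and there are at most $2k'-1\le k$ of them.

**Bounding the mass of a level.** For $n<S$, let $d_n=\max_x\min_{i\le n}\kappa(x,x_i)$. This sequence is nonincreasing. By Step 2, any two of $x_1,\dots,x_{n+1}$ are therefore at $\kappa$-distance at least $d_n$. Lemma 4.7 gives $d_n\le M/n$.

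Level $j$ has at most $2^{j-1}k'$ states, each carrying mass at most $M/(2^{j-1}k')$. Each level thus carries at most $M$. The leaves carry at most $2DSA\le M$ in total. Hence $\Lambda\le(\ell+1)M$.

A path from a node to its root contains at most one leaf and at most one state from each level. Since $k'\le SA$, its total mass is at most
$$2D+\sum_{j\ge1}\frac{M}{2^{j-1}k'}\le\frac{3M}{k'} .$$

**Bounding the mass of a block.** Let $v_0$ be the first node of a block. The other nodes of the block have the same label, so together they carry at most $\Lambda/k'$.

Suppose a non-root node $w$ outside the block is an ancestor of a node $v$ in the block. Then $w$ precedes $v_0$. The subtree of $w$ is an interval of the list containing $w$ and $v$, so it contains $v_0$. Every such $w$ therefore lies on the path from $v_0$ to the root. The circulation in Step 5 satisfies
$$|\nu|\le\frac{\Lambda+3M}{k'}\le\frac{(\ell+4)M}{k'} .$$

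**Bounding the hitting time.** Let $(x,a)$ be a leaf of the block. The sum $\nu$ includes its loop, so $\nu(x,a)\ge1$. It also includes the at most $\ell$ links that join $x$ to $r$. Monotonicity and the triangle inequality give $R_\nu(r,x)\le\ell$. By Lemma 4.5,
$$H(\Pi)\le6(2\ell+1)(\ell+4)\frac M{k'}+2D .$$
The theorem follows because $k'\ge k/2$, $k\le SA$ and $\ell+1=O(\log(2+S/k))$. ∎

### A.2. Proof of the Realization lemma (Lemma 4.5)

The measure $\nu(\cdot)$ is invariant for $\pi_\nu$. Its support is therefore a union of closed irreducible classes, with no flow between them. Since $\nu(x)>0$ and $R_\nu(r,x)<\infty$, the states $r$ and $x$ lie in the same class $K$. Let $P$ be the transition matrix of $\pi_\nu$ on $K$.

**A cycle under $\pi_\nu$.** Suppose first that $x\ne r$. For $s\in K$, let $f(s)$ be the probability of hitting $x$ before $r$ from $s$. Set $f=0$ outside $K$. The function $f$ is harmonic on $K\setminus\{r,x\}$, with $f(r)=0$ and $f(x)=1$. By invariance,
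$$\mathcal E_\nu(f)=2\sum_{s\in K}\nu(s)f(s)\big(f(s)-Pf(s)\big)=2\nu(x)\,\mathbb P_x(\text{hit }r\text{ before returning to }x).$$
For any finite irreducible chain with stationary distribution $\mu$, the last probability equals $1/[\mu(x)(T_{r\to x}+T_{x\to r})]$ (Aldous & Fill, 2002, Chapter 2). This identity does not require reversibility. Here $\mu(x)=\nu(x)/\nu(K)$ and $1\le\rho\,\mathcal E_\nu(f)$. Hence
$$T^{\pi_\nu}_{r\to x}+T^{\pi_\nu}_{x\to r}\le2\rho|\nu| .\tag{3}$$
If $x=r$, inequality (3) is trivial.

Excursions from $x$ have mean length $\nu(K)/\nu(x)$, and each begins with action $a$ with probability $\nu(x,a)/\nu(x)$. By Wald's identity, the expected time to complete the first such excursion is $\nu(K)/\nu(x,a)\le|\nu|$.

Define a *cycle* to start at $r$, continue until $(x,a)$ has been played, and then continue until the chain is at $r$. By (3), its expected length under $\pi_\nu$ is at most $(2\rho+1)|\nu|=\Gamma$.

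**Returning to $r$ under $\pi$.** Let $V=\min\{u,\,2\Gamma+h\}$, and fix $s\ne r$. In the first case of (2),
$$1+P_\pi V(s)\le1+Pu(s)=u(s)=V(s).$$
In the second case,
$$1+P_\pi V(s)\le1+2\Gamma+P_\pi h(s)=2\Gamma+h(s)=V(s).$$
Since $V\ge0$, optional stopping gives $T^\pi_{s\to r}\le V(s)\le2\Gamma+D$.

**Repeated trials.** A *trial* starts at $r$. It succeeds when $(x,a)$ is played, and fails if it first enters a state in the second case of (2). During a trial $\pi$ agrees with $\pi_\nu$, so the trial can be coupled with an initial part of a cycle. Its expected length is at most $\Gamma$.

If the trial fails at $s$, the rest of the cycle has conditional expected length at least $u(s)>2\Gamma$. The failure probability is therefore at most $1/2$. On average there are at most two trials, each preceded by a return to $r$. The total expected time is at most $2(2\Gamma+D+\Gamma)=6\Gamma+2D$. ∎

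### A.3. Proof of the Design lemma (Lemma 4.6)

Let $E$ be the set of pairs $(s,s')$ of distinct states in $B$ such that $p(s'|s,a)>0$ for some $a$. The claim is trivial if $E$ is empty. Otherwise, let $U$ be the span of the vectors $b_{ss'}$ with $(s,s')\in E$. Then $\dim U\le|B|-1$. Regard
$$L(\nu)=\sum_{(s,s')\in E}F_\nu(s,s')\,b_{ss'}b_{ss'}^\top$$
as an operator on $U$. It is positive definite when $\nu$ is the sum of all loops.

Let $\mu$ maximize $\det L(\mu)$ over the compact convex set of circulations of mass one. Then $L(\mu)$ is positive definite. For $\nu\neq0$, the derivative of $\log\det L$ at $\mu$ in the direction $\nu/|\nu|-\mu$ is nonpositive. Therefore
$$\sum_{(s,s')\in E}F_\nu(s,s')\,b_{ss'}^\top L(\mu)^{-1}b_{ss'}=\operatorname{tr}\big(L(\mu)^{-1}L(\nu)\big)\le|\nu|\dim U .$$
For $b\in U$ and any $f$, the Cauchy–Schwarz inequality gives
$$(b^\top f)^2\le\big(b^\top L(\mu)^{-1}b\big)\big(f^\top L(\mu)f\big)\le\big(b^\top L(\mu)^{-1}b\big)\,\mathcal E_\mu(f).$$
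Thus $R_\mu(s,s')\le b_{ss'}^\top L(\mu)^{-1}b_{ss'}$ on $E$, and the lemma follows. ∎

### A.4. Proof of the Packing lemma (Lemma 4.7)

**Prices.** We first extend $\kappa$ to random pairs of states. The *price* of $(X,X')$ is the least mass of a circulation $\nu$ such that
$$\mathbb E\big(f(X)-f(X')\big)^2\le\mathcal E_\nu(f)\qquad\text{for all }f .$$
It depends only on the joint law, and it equals $\kappa(x,x')$ for a deterministic pair. It has three properties.

- **(P1)** The price is at most the average of the conditional prices given any auxiliary random variable. To see this, average the corresponding circulations.
- **(P2)** The price of $(X_0,X_m)$ is at most $m$ times the sum of the prices of $(X_t,X_{t+1})$ over $0\le t<m$. This follows from the Cauchy–Schwarz inequality.
- **(P3)** If $\mathbb P(X=s,X'=s')\le\lambda F_\nu(s,s')$ for all $s,s'$, then the price is at most $\lambda|\nu|$.

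**Step 1: Entrances into disjoint balls.** Let $y_1,\dots,y_n$ be the given states, and put $\theta=\min_{i\ne i'}\kappa(y_i,y_{i'})\geq 1$. Define
$$B_i=\{s:\kappa(s,y_i)<\theta/4\}.$$
Then $y_i\in B_i$, and the balls are disjoint by (P2) with $m=2$.

Let $\nu_i$ be the circulation of the round trip from $y_{i+1}$ to $y_i$ and back, with indices taken modulo $n$. Its mass is at most $2D$. The first leg starts outside $B_i$ and ends inside it.

Draw $I$ uniformly from $\{1,\dots,n\}$ and run the first leg of round trip $I$. Consider its last transition from outside $B_I$ into $B_I$. Let $X$ be the state it leaves, $G$ the state-action pair it plays, and $Z$ the state it enters. Thus $X\notin B_I$ and $Z\in B_I$. The probability of a given last entrance is at most the expected number of such transitions, so
$$\mathbb P(G=g,\,Z=z\mid I=i)\le\nu_i(g)\,p(z|g).\tag{4}$$

Let $\mu_i$ be the circulation that Lemma 4.6 gives for $B_i$. It has mass one, so scaling it shows that $\kappa\le R_{\mu_i}$. From $Z$ onward, the first leg stays in $B_I$. The triangle inequality for $R_{\mu_i}$ and Lemma 4.6 give
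$$\mathbb E[\kappa(Z,y_i)\mid I=i]\le\sum_{s,s'\in B_i}F_{\nu_i}(s,s')R_{\mu_i}(s,s')\le2D|B_i| .$$
Since the balls are disjoint,
$$\mathbb E\,\kappa(Z,y_I)\le2DS/n.\tag{5}$$

**Step 2: Conditioning on either end.** Let $c(i)$ be the price of $(X,y_I)$ given $I=i$. By (4) and (P3), the price of $(X,Z)$ given $I=i$ is at most $2D$. Properties (P1) and (P2) then give
$$c(i)\le4D+2\,\mathbb E[\kappa(Z,y_I)\mid I=i].$$

For a pair $g$ with $q(g):=\mathbb P(G=g)>0$, let $c(g)$ be the price of $(X,y_I)$ given $G=g$. Choose an index $i^*$ that maximizes $\nu_i(g)$. Each state $z$ belongs to at most one ball, so at most one value of $I$ contributes to the event $Z=z$. By (4),
$$\mathbb P(Z=z\mid G=g)\le\frac{\nu_{i^*}(g)\,p(z|g)}{n\,q(g)}\qquad\text{for all }z .$$
Thus a single round trip controls the entrances from $g$ into all the balls. Properties (P1)–(P3) give
$$c(g)\le\frac{4D}{n\,q(g)}+2\,\mathbb E[\kappa(Z,y_I)\mid G=g].$$

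There are at most $SA$ pairs, and $n\le S$. Averaging both bounds and using (5), we obtain
$$\mathbb E\,c(I)\le\bar c,\qquad\mathbb E\,c(G)\le\bar c,\qquad\text{where }\bar c=\frac{8DSA}{n}.\tag{6}$$

**Step 3: An auxiliary walk.** Define a Markov chain $W_0,W_1,\dots$ that alternates between indices and pairs. It starts from a uniform index. From index $i$, it moves according to the law of $G$ given $I=i$. From pair $g$, it moves according to the law of $I$ given $G=g$. Then $(W_0,W_1)$ has the law of $(I,G)$. Every even term has the law of $I$, and every odd term has the law of $G$.

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Put $\eta_j=\mathsf H(W_{2j}\mid W_0)$, so that $\eta_0=0$ and $\eta_j\le\log n$. For $j\ge1$, the Markov property gives
$$\mathsf H(W_{2j}\mid W_0,W_1)\ge\mathsf H(W_{2j}\mid W_0,W_1,W_2)=\eta_{j-1}.$$
Hence $\mathsf I(W_1;W_{2j}\mid W_0)\le\eta_j-\eta_{j-1}$. These differences telescope, so some $1\le j\le\lceil8\log n\rceil$ satisfies
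$$\mathsf I(W_1;W_{2j}\mid W_0)\le1/8 .$$

Fix this $j$. Let $\alpha_i$ be the law of $W_{2j}$ given $W_0=i$, and let $\beta_g$ be its law given $W_1=g$. The mutual information above equals $\mathbb E\,\mathrm{KL}(\beta_{W_1}\|\alpha_{W_0})$. The inequalities of Pinsker and Jensen give $\mathbb E\,\mathrm{TV}(\alpha_{W_0},\beta_{W_1})\le1/4$. By Markov's inequality,
$$\mathbb P\big(\mathrm{TV}(\alpha_{W_0},\beta_{W_1})\le1/2\big)\ge1/2.\tag{7}$$

Define the accumulated prices
$$C(i)=\mathbb E\Big[\sum_{t=0}^{2j-1}c(W_t)\,\Big|\,W_0=i\Big],\qquad C(g)=\mathbb E\Big[\sum_{t=1}^{2j-1}c(W_t)\,\Big|\,W_1=g\Big].$$
By (6), $\mathbb E[C(W_0)+C(W_1)]\le4j\bar c$. Conditional on the event in (7), this expectation is at most $8j\bar c$. Hence there is a value $(i,g)$ of $(I,G)$, of positive probability, such that
$$\mathrm{TV}(\alpha_i,\beta_g)\le\tfrac12,\qquad C(i)+C(g)\le8j\bar c.\tag{8}$$
Write $g=(x,a)$. Since $(i,g)$ has positive probability, $x\notin B_i$.

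**Step 4: A link across the entrance.** Associate the state $y_{i'}$ with each index $i'$, and associate the state $s$ with each pair $(s,a')$. Given $W_t$, the states associated with $(W_t,W_{t+1})$ have price $c(W_t)$. By (P1), (P2) and the Markov property:

- for $w\sim\alpha_i$, the pair $(y_i,y_w)$ has price at most $2jC(i)$;
- for $w\sim\beta_g$, the pair $(x,y_w)$ has price at most $2jC(g)$.

By (8), $\sum_w\min\{\alpha_i(w),\beta_g(w)\}\ge1/2$. For every $f$, it follows that
$$\tfrac12\big(f(y_i)-f(x)\big)^2\le2\sum_w\alpha_i(w)\big(f(y_i)-f(y_w)\big)^2+2\sum_w\beta_g(w)\big(f(x)-f(y_w)\big)^2 .$$
Add the circulations that attain the two prices, and multiply the sum by four. The result is a link between $y_i$ and $x$. Therefore
$$\frac\theta4\le\kappa(y_i,x)\le8j\big(C(i)+C(g)\big)\le64j^2\bar c .$$
This gives $\theta\le2048\,j^2DSA/n$, as required. ∎

### A.5. Proof of Theorem 4.2

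**(a)** Arrange the states as a binary heap, so that the children of $s$ are $2s$ and $2s+1$ when these are at most $S$. There are $\lceil S/2\rceil$ leaves. At an internal state, the first action moves to the first child and every other action moves to the last child. At the root, a move succeeds with probability $2/D$ and otherwise leaves the state unchanged. At a leaf, every action returns to the root.

Any state reaches the root within $\log_2S$ steps. From the root, any state can be reached in at most $D/2+\log_2S$ expected steps. The diameter is therefore at most $D$.

Let $H=H(\Pi)<\infty$. Some policy of the library is assigned $m\ge SA/(2k)$ pairs at leaves. Start it at the root. By Markov's inequality, it plays each of these pairs within $2H$ steps with probability at least $1/2$. Each play at a leaf requires its own successful departure from the root. Under any policy, the expected number of such departures in $2H$ steps is at most $4H/D$. Thus $m/2\le4H/D$, and $H\ge DSA/(16k)$.

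**(b)** If an action moves from $s$ to $s'\ne s$ with probability $q>0$, draw an arc of length $1/q$. Optimal expected hitting times are the distances in this directed graph. Take a shortest path tree directed away from any fixed state. Every downward path in it has length at most $D$.

Attach each pair $(s,a)$ as a leaf below $s$. The resulting tree has at most $2SA$ edges. Its depth-first tour has at most $4SA$ steps. Cut the tour into at most $k$ nonempty consecutive pieces, each with at most $\lceil4SA/k\rceil\le5SA/k$ steps.

Fix a piece. Its states form a subtree $B$ with a top state $r$, and $|B|-1\le5SA/k$. If the piece visits a leaf $(x,a)$, then $x\in B$. Let $\mu$ be given by Lemma 4.6 for $B$.

For $x\in B$, follow the tree from $r$ to $x$ and return by a shortest path policy. This gives a circulation of mass at most $2D$, with flow at least one on each arc of the downward path. That path lies in $B$. Lemma 4.6 and the triangle inequality give $R_\mu(r,x)\le10DSA/k$.

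Let $\nu$ be $(10DSA/k)\,\mu$ plus the loops of all leaves visited by the piece. Then $|\nu|\le20DSA/k$, and $R_\nu(r,x)\le1$ for all $x\in B$. By Lemma 4.5, the policy $\pi_{\nu,r,1}$ reaches each of these leaves from every state within
$$18|\nu|+2D\le362\,DSA/k$$
expected steps. Every leaf is visited by some piece, which completes the proof. ∎

### A.6. Proof of Corollary 4.3

Fix a pair and its assigned policy, and divide time into periods of $\lceil2H(\Pi)\rceil$ steps. Conditional on the past, each period plays the pair with probability at least $1/2$. Over $N=\lceil8(n+\log(SA/\delta))\rceil$ periods, the number of plays stochastically dominates a $\mathrm{Binomial}(N,1/2)$ variable. By Hoeffding's inequality, it is below $N/4$ with probability at most $e^{-N/8}\le\delta/(SA)$. Since $N/4\ge n$, a union bound over the pairs proves the claim. ∎
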